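# Sharp Minimax Regret for Sparse Linear Contextual Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with $d$ features, $s$-sparse arm parameters, and noise that has only a moment of order $1+\delta\le 2$. Under the assumptions of Vu (2025), we determine the minimax regret up to constant factors once the horizon $T$ exceeds a polynomial in $s\log d$.

Put $m=s\log(ed/s)$. If the noise law may depend on the context, the minimax regret is of order $m^{\delta/(1+\delta)}T^{1/(1+\delta)}$. If the noise is independent of the contexts, it is of order $\sqrt{mT}+T^{1/(1+\delta)}$, so dimension and heavy tails have additive costs. Under a margin condition with exponent $\alpha$, polylogarithmic regret is possible exactly when $\alpha\delta\ge1$. Below this threshold we prove matching bounds in $s$, $d$ and $T$ for $d\ge s^3$, except at one value of $\alpha$ where the dependence on $s$ jumps.

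The upper bounds are attained by a policy that solves only convex programs and does not know $\alpha$. It combines new Huber-Lasso estimators with a tapered form of inverse gap weighting.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees a feature vector, selects an arm, and receives a noisy reward whose mean is linear in the features. Two difficulties often occur together. There may be more features than rounds, so that learning must rely on sparsity. The noise may also have infinite variance, so that averages converge slowly. This paper asks how the two costs combine.

Each difficulty has been studied separately. For light-tailed noise and margin exponent one, Bastani and Bayati (2020) prove regret $O(s^2\log^2(dT))$, and Liu and Song (2025) reach $O(s\log s\,\log(dT))$ under further conditions on the design. For margin exponents below one and a parameter shared by the arms, Li, Yang and Narisetty (2021) give a lower bound and Lee, Hwang and Oh (2025) an upper bound, again for light tails. For heavy tails without sparsity, Kang and Kim (2023) prove regret $O(\sqrt d\,T^{1/(1+\delta)}(\log dT)^{\delta/(1+\delta)})$. Wen, Li and Zheng (2026) allow both sparsity and heavy tails, but they optimize a quantile and not the mean.

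The closest work is Vu (2025). It proves that the Huber-Lasso has $\ell_2$ error $O(\sqrt s\,(\log d/n)^{\delta/(1+\delta)})$ on adaptively collected data, extending Sun, Zhou and Fan (2020). It announces regret $O(T^{1/2+\epsilon})$ with polynomial dependence on $s$, but states no regret theorem and no lower bound. Its model takes the noise to be independent of the contexts, while its moment assumption is conditional on the context. We treat both versions, and their rates differ.

**Contributions and Organization.** We make three contributions.

(a) **Faster estimation.** For adaptively collected bounded features we obtain the error $(m/n)^{\delta/(1+\delta)}$. This saves a power of $s$ whenever $\delta<1$. For independent noise we obtain $\sqrt{m/n}+n^{-\delta/(1+\delta)}$, even if the centered design is singular. The first rate is the sparse counterpart of the dense i.i.d. rate of Sun, Zhou and Fan (2020) and Tajdini et al. (2026). See Zhou et al. (2026) for sparse regression with heavy-tailed designs.

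(b) **One policy for all margins.** We screen arms with a pilot estimator, following Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). We then apply inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) in epochs. The epoch scheme is due to Simchi-Levi and Xu (2022), who note that it accepts heavy-tailed regression oracles, and Foster et al. (2021) restrict it to plausible arms. We add a taper that removes the need to know the margin.

(c) **Matching regret bounds.** Our upper and lower bounds agree with no logarithmic gap. In particular, the $\epsilon$ in the announced bound cannot be smaller than $(1-\delta)/(2+2\delta)$.

Section 2 gives the model, the estimators and the policy. Section 3 states the regret bounds. Appendix A contains three lemmas, and Appendix B contains the proofs of the main results.

## 2 Problem Formulation

### 2.1 Sparse bandit model and two noise models

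There are $K$ arms with parameters $\beta_a\in\mathbb R^d$. In round $t$, a context $X_t$ is drawn from a fixed unknown law, independently of the past $\mathcal F_{t-1}$. The learner picks $A_t$, possibly at random, and observes $Y_t=X_t^{\mathrm T}\beta_{A_t}+\varepsilon_{A_t,t}$. The gap and the regret are
$$g(x,a)=\max_{a'}x^{\mathrm T}\beta_{a'}-x^{\mathrm T}\beta_a,\qquad R_T=\sum_{t=1}^T g(X_t,A_t).$$
The first three assumptions follow Vu (2025), with contexts and rewards rescaled so that the feature bound and the moment bound equal one.

**Assumption 2.1 (Parameters and contexts).** We have $\|X_t\|_\infty\le1$, $\|\beta_a\|_0\le s$ and $\|\beta_a\|_2\le b$, where $2\le s\le d$.

**Assumption 2.2 (Heavy-tailed noise).** For some $\delta\in(0,1]$, one of the following holds.

- **(C)** $\mathbb E(\varepsilon_{a,t}\mid\mathcal F_{t-1},X_t)=0$ and $\mathbb E(|\varepsilon_{a,t}|^{1+\delta}\mid\mathcal F_{t-1},X_t)\le1$.
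- **(I)** In addition to (C), the $\varepsilon_{a,t}$ are mutually independent and independent of the contexts. They need not be symmetric or identically distributed.

**Assumption 2.3 (Arm optimality).** There are $h,p_*,\gamma>0$ and a partition $[K]=K_{\rm opt}\cup K_{\rm sub}$ with the following properties. If $a\in K_{\rm sub}$, then $g(X,a)>h$ almost surely. If $a\in K_{\rm opt}$, then $U_a=\{x:g(x,a')>h\text{ for all }a'\ne a\}$ satisfies
$$\mathbb P(X\in U_a)\ge p_*,\qquad \mathbb E(XX^{\mathrm T}\mid X\in U_a)\succeq\gamma\,\mathrm I_d.$$

**Assumption 2.4 (Margin).** For some $\alpha\ge0$ and $C_0\ge1$, we have $\mathbb P\{0<g(X,a)\le u\}\le C_0u^\alpha$ for all $a$ and all $u>0$.

Assumption 2.4 is vacuous for $\alpha=0$, which is the setting of Vu (2025). Throughout,
$$q=1+\frac1\delta,\qquad m=s\log\frac{ed}{s},\qquad \kappa=\frac{1+\alpha}{q}.$$
Constants $c,C$ and the symbols $\lesssim,\gtrsim$ may depend on $K,b,h,p_*,\gamma,\delta,\alpha,C_0$. They never depend on $s,d,T$.

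### 2.2 Tail inequalities for self-tuned Huber-Lasso estimators

Let $\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$, and let $\ell_\tau(u)=\int_0^u\psi_\tau$ be the Huber loss. Write $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma v$ and $\|v\|_\circ=\|v\|_1/\sqrt s$.

A penalty level fixed in advance is tied to one confidence level, and this would cost a logarithm in the regret. We therefore let the data choose it.

**Definition 2.1 (Self-tuned Lasso).** Let $L\ge0$ be a convex differentiable loss with sample size $n$, and let $\phi\in(0,1]$. For $\mu=1/n,2/n,4/n,\dots$, compute
$$\theta_\mu\in\operatorname*{argmin}_\theta\{L(\theta)+\mu\|\theta\|_\circ\}.$$
Stop as soon as $\theta_\mu$, with its $s$ largest entries in absolute value set to zero, has $\|\cdot\|_\circ$ norm at most $25\mu/\phi$. The last $\theta_\mu$ is denoted $\operatorname{Lasso}(L,\phi)$.

The search always stops, since $\theta_\mu=0$ for $\mu>\sqrt s\,\|\nabla L(0)\|_\infty$.

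**Proposition 2.1 (Adaptively collected data).** Let $W_t=Z_t^{\mathrm T}\beta+\varepsilon_t$ for $t\le n$, where $(Z_t,\varepsilon_t)$ is adapted to $(\mathcal F_t)$, $\|Z_t\|_\infty\le1$ and $\|\beta\|_0\le s$. Suppose that, given $(\mathcal F_{t-1},Z_t)$, the noise has mean zero and $(1+\delta)$-th absolute moment at most one. Put $\Sigma=n^{-1}\sum_t\mathbb E(Z_tZ_t^{\mathrm T}\mid\mathcal F_{t-1})$. For $\phi\in(0,1]$, define the restricted eigenvalue event
$$\Omega=\{\|v\|_\Sigma^2\ge\phi(\|v\|_2^2-\|v\|_\circ^2/100)\text{ for all }v\}.$$
Fix $\Lambda\ge\log(ed/s)$ and set
$$\tau=\Big(\frac n{s\Lambda}\Big)^{1/(1+\delta)},\qquad L(\theta)=\frac1n\sum_t\ell_\tau(W_t-Z_t^{\mathrm T}\theta),\qquad \Delta=\operatorname{Lasso}(L,\phi/4)-\beta.$$
For every $z\ge0$ with $n\ge C\phi^{-2}s^2(\Lambda+z+\log d)$, with probability at least $1-2e^{-z}-\mathbb P(\Omega^c)$,
$$\|\Delta\|_\Sigma+\|\Delta\|_2+\|\Delta\|_\circ\le\frac C\phi\Big(1+\frac z\Lambda\Big)\Big(\frac{s\Lambda}n\Big)^{1/q}.$$

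Taking $\Lambda=z$ gives $(sz/n)^{1/q}$. Propositions 2.1 and 3.1 of Vu (2025), which use the cone form of the restricted eigenvalue condition, give $\sqrt s\,(z/n)^{1/q}$. The gain comes from measuring the clipping bias in the prediction norm. For the factor $\log(ed/s)$ under light tails, see Bellec, Lecué and Tsybakov (2018).

With independent noise, only one scalar has to be learned at the slow rate. Our construction uses two known ideas: differencing observations (Pensia, Jog and Loh, 2025) and estimating the intercept separately (Wang et al., 2021). Here the intercept may be an unknown combination of features, so we search over one scalar and validate the result.

Suppose that $(I_t,X_t)$, $t\le4n$, are i.i.d. with $I_t\in\{0,1\}$, and that $Y_t=X_t^{\mathrm T}\beta+\varepsilon_t$ is observed when $I_t=1$. Fix $\iota\ge\log(edn)$, and put $\rho=\sqrt{m/n}$ and $\omega=n^{-1/q}$.

1. For $i\le 2n$, set $(Z_i,W_i)=\frac12I_{2i-1}I_{2i}(X_{2i}-X_{2i-1},\,Y_{2i}-Y_{2i-1})$. Let $L_1$ and $L_2$ be the averages of $\ell_4(W_i-Z_i^{\mathrm T}\theta)$ over the first and the last $n$ pairs.
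2. Set $\bar X=n^{-1}\sum_{t\le n}I_tX_t$ and $\bar Y=n^{-1}\sum_{t\le n}I_t\psi_{\tau'}(Y_t)$, where $\tau'=n^{1/(1+\delta)}$.
3. For each $y\in\bar Y+n^{-1}\mathbb Z$ with $|y-\bar Y|\le40\iota\omega$, compute $\theta^y=\operatorname{Lasso}(L^y,\phi^2/8)$, where $L^y(\theta)=L_1(\theta)+\frac12(y-\bar X^{\mathrm T}\theta)^2$.
4. Call $y$ *valid* if $L_2(\theta^y)\le\min_{y'}L_2(\theta^{y'})+C_1\iota^2\rho^2$. Return $\theta^y$ for a valid $y$ closest to $\bar Y$.

**Proposition 2.2 (Independent noise).** Let $X_t$ and $\beta$ satisfy Assumption 2.1. Let the $\varepsilon_t$ be centered, mutually independent and independent of all $(I_t,X_t)$, with $\mathbb E|\varepsilon_t|^{1+\delta}\le1$. Suppose that $\Sigma=\mathbb E(IXX^{\mathrm T})\succeq\phi\,\mathrm I_d$, and put
$$\bar x=\mathbb E(X\mid I=1),\qquad \Gamma=\mathbb E\{I(X-\bar x)(X-\bar x)^{\mathrm T}\}.$$
There are constants $C_1,C$, depending only on $\phi,b,\delta$, for which the following holds. If $n\ge Cs^{1+q/2}\iota^{1+q}$ and $0\le z\le\iota$, then with probability at least $1-5e^{-z}$ the error $\Delta$ of the returned vector satisfies
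$$\|\Delta\|_\Sigma+\|\Delta\|_\circ\le C(1+z)(\rho+\omega),\qquad \|\Delta\|_\Gamma\le C\iota\rho.$$

### 2.3 The tapered Huber-Lasso bandit algorithm

Set $\iota=3\log(dT)$ and $\phi=p_*\gamma/K$. For a large constant $C_2$ not depending on $\alpha$ or $C_0$, let
$$n_0=4\lceil C_2s^{1+q/2}\iota\rceil\ \text{ under (C)},\qquad n_0=4\lceil C_2s^{1+q/2}\iota^{1+q}\rceil\ \text{ under (I)}.$$
Epoch $k\ge0$ has $n_k=2^kn_0$ rounds, and play stops at time $T$. Define
$$\begin{aligned}&\text{under (C):}&&r_k=v_k=(m/n_k)^{1/q},\\ &\text{under (I):}&&r_k=\sqrt{m/n_k}+n_k^{-1/q},\qquad v_k=\min\{r_k,\ \iota\sqrt{m/n_k}\}.\end{aligned}$$
In both models put $\eta_k=v_k+s^{-q}r_k$.

---

**Algorithm 1** Tapered Huber-Lasso bandit

1. In epoch $0$, choose arms uniformly at random. For each arm $a$, compute $\theta_{1,a}$ as in Proposition 2.1, with $\Lambda=\iota$ and $(Z_t,W_t)=\mathbb 1\{A_t=a\}(X_t,Y_t)$.
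2. Fix the candidate sets $\mathcal D(x)=\{a:\max_{a'}x^{\mathrm T}\theta_{1,a'}-x^{\mathrm T}\theta_{1,a}\le h/2\}$.
3. In epoch $k\ge1$, on seeing $x$, compute $\hat g_k(x,a)=\max_{a'\in\mathcal D(x)}x^{\mathrm T}\theta_{k,a'}-x^{\mathrm T}\theta_{k,a}$, and let $\hat a$ be the first maximizer. Play each $a\in\mathcal D(x)\setminus\{\hat a\}$ with probability
$$p_k(a\mid x)=\frac{\exp\big(-\sqrt{\hat g_k(x,a)/(\sqrt s\,r_k)}\big)}{K+\hat g_k(x,a)/\eta_k}.\tag{2.1}$$
Play $\hat a$ with the remaining probability.
4. After epoch $k\ge1$, compute $\theta_{k+1,a}$ from that epoch alone. Under (C), use Proposition 2.1 with $\Lambda=\log(ed/s)$. Under (I), use Proposition 2.2 with $I_t=\mathbb 1\{A_t=a\}$.

---

Since $p_k(\hat a\mid x)\ge1/K$, the right side of (2.1) is a lower bound on $p_k(a\mid x)$ for every $a\in\mathcal D(x)$. The algorithm solves polynomially many convex programs.

## 3 Regret Analysis

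Write $S_u=\sum_{t\le T}t^{-u}$. This is of order $T^{1-u}$, $\log T$ or $1$ according as $u<1$, $u=1$ or $u>1$.

**Proposition 3.1 (Upper bounds).** Under Assumptions 2.1–2.4, Algorithm 1 satisfies $\mathbb ER_T\lesssim\sqrt s\,n_0+B$ for each of the following choices of $B$.

(i) Without a margin condition, $B=m^{1/q}T^{1-1/q}$ under (C), and $B=\sqrt{mT}+T^{1-1/q}$ under (I).

(ii) For every $\alpha$, $B=s^{(1+\alpha)/2}m^\kappa S_\kappa$ under (C), and $B=s^{(1+\alpha)/2}(S_\kappa+m^{(1+\alpha)/2}S_{(1+\alpha)/2})$ under (I).

(iii) For $\alpha<q-2$, $B=T^{1-\kappa}+s^qm\iota^2T^{1/q}$ under (I).

Let $\mathfrak R_T$ be the minimax expected regret over instances with at most $K$ arms that satisfy Assumptions 2.1–2.4. For the lower bounds the class must not be degenerate, so we assume
$$K\ge2,\quad b\ge3,\quad h\le\tfrac14,\quad p_*\le\tfrac14,\quad\gamma\le\tfrac1{104},\quad C_0\ge1+2^\alpha.$$

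**Theorem 3.1 (Minimax regret).** Let $0\le\alpha<1/\delta$. There are constants $A=A(\alpha,\delta)$ and $C$ such that, for $T\ge C(s\log d)^A$, the minimax regret $\mathfrak R_T$ has the following order. Algorithm 1 attains it.

| Row | Noise | Margin | Order of $\mathfrak R_T$ |
|---|---|---|---|
| 1 | (C) | $\alpha=0$ | $m^{\delta/(1+\delta)}\,T^{1/(1+\delta)}$ |
| 2 | (I) | $\alpha=0$ | $\sqrt{mT}+T^{1/(1+\delta)}$ |
| 3 | (C), or (I) with $\delta=1$ | $0<\alpha<1/\delta$ | $s^{(1+\alpha)/2}\,m^\kappa\,T^{1-\kappa}$, if $d\ge s^3$ |
| 4 | (I) with $\delta<1$ | $0<\alpha<1/\delta-1$ | $T^{1-\kappa}$ |
| 5 | (I) with $\delta<1$ | $1/\delta-1<\alpha<1/\delta$ | $s^{(1+\alpha)/2}\,T^{1-\kappa}$ |

In the remaining case, (I) with $\delta<1$ and $\alpha=1/\delta-1$, we have $T^{1-\kappa}\lesssim\mathfrak R_T\lesssim s^{(1+\alpha)/2}T^{1-\kappa}$.

The condition on $T$ permits $d\gg T$. Together with Proposition 3.1(ii), the theorem shows that regret polylogarithmic in $T$ is attainable if and only if $\alpha\delta\ge1$. Thus the usual margin condition $\alpha=1$ no longer gives logarithmic regret when $\delta<1$. If $T$ is unknown, restarting with doubled horizons preserves every rate in the table.

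Rows 4 and 5 differ for the following reason. Heavy-tailed noise can hide a common shift of size $T^{-1/q}$ on typical contexts, and a rare context can amplify this shift by $\sqrt s$. For $\alpha>1/\delta-1$, that context is too rare to reveal the shift.

We do not optimize the dependence on $K,b,h,p_*,\gamma$. The algorithm knows these constants, as well as $s$, $\delta$, the moment bound and the noise model. We do not claim that the polylogarithmic bounds for $\alpha\delta\ge1$ are sharp.

## A Technical Lemmas

For a convex differentiable loss $L$ and an $s$-sparse vector $\beta$, write
$$D(v)=\langle\nabla L(\beta+v)-\nabla L(\beta),v\rangle\ge0.$$
The first lemma is deterministic. Its localization step follows Fan et al. (2018).

**Lemma A.1.** Let $\|\cdot\|_*\ge\|\cdot\|_2$ be a norm, and let $G\ge1/n$ and $R>250\sqrt s\,G/\phi$. Suppose that

(a) $|\langle\nabla L(\beta),v\rangle|\le G(\|v\|_*+\|v\|_\circ)$ for all $v$;

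(b) $D(v)\ge\phi(\|v\|_*^2-\|v\|_\circ^2/50)$ whenever $\|v\|_1\le R$.

Then $\Delta=\operatorname{Lasso}(L,\phi)-\beta$ satisfies $\|\Delta\|_*+\|\Delta\|_\circ\le350G/\phi$.

*Proof.* For a grid value $\mu$, put $\Delta_\mu=\theta_\mu-\beta$. Let $v=t\Delta_\mu$, where $t$ is the largest number in $(0,1]$ with $\|v\|_1\le R$. Optimality of $\theta_\mu$ and sparsity of $\beta$ give
$$\langle\nabla L(\theta_\mu),\Delta_\mu\rangle\le\mu(\|\beta\|_\circ-\|\theta_\mu\|_\circ)\le\mu(2\|\Delta_\mu\|_*-\|\Delta_\mu\|_\circ).$$
Convexity gives $D(v)\le tD(\Delta_\mu)$. Hence
$$0\le D(v)\le G(\|v\|_*+\|v\|_\circ)+\mu(2\|v\|_*-\|v\|_\circ).\tag{A.1}$$

First take the grid value $\mu\in[2G,4G)$. Then (A.1) gives $\|v\|_\circ\le5\|v\|_*$, and (b) gives $\phi\|v\|_*^2/2\le5\mu\|v\|_*/2$. So $\|v\|_\circ\le25\mu/\phi<R/\sqrt s$, which forces $v=\Delta_\mu$. This $\mu$ therefore meets the stopping rule, and the selected value is below $4G$.

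Now let $\mu$ be the selected value. Consider the union of the support of $\beta$ and the $s$ largest coordinates of $\theta_\mu$. Splitting $\Delta_\mu$ over this set and its complement gives
$$\|v\|_\circ\le\sqrt2\,\|v\|_*+100G/\phi.$$
If $\|v\|_*>100G/\phi$, then $\|v\|_\circ\le3\|v\|_*$. In that case (b) and (A.1) give $\phi\|v\|_*^2/2\le12G\|v\|_*$, a contradiction. Thus $\|v\|_*\le100G/\phi$ and $\|v\|_\circ\le250G/\phi<R/\sqrt s$. Again $v=\Delta_\mu$. □

**Lemma A.2.** Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be martingale differences whose coordinates are bounded by $2\tau$ and have conditional variance at most $\sigma^2$. Let $1\le s\le d$, $\Lambda\ge\log(ed/s)$ and $\tau^2\Lambda\le n\sigma^2$. With probability at least $1-e^{-z}$, for all $v$,
$$\Big|\frac1n\sum_t\xi_t^{\mathrm T}v\Big|\le4\sigma\sqrt{\frac{s\Lambda}n}\Big(1+\frac z\Lambda\Big)(\|v\|_2+\|v\|_\circ).$$

*Proof.* Put $u=\sqrt{\Lambda/n}/(2\sigma)\le1/(2\tau)$ and $V_j=u|\sum_t\xi_{tj}|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathbb Ee^{V_j}\le2e^{\Lambda/4}$.

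Let $\bar V$ be the root mean square of the $s$ largest $V_j$. The map $x\mapsto e^{\sqrt x}$ is convex on $[1,\infty)$. Jensen's inequality, applied to the numbers $(V_j+1)^2$, gives
$$\mathbb Ee^{\bar V}\le\frac1s\sum_{j\le d}\mathbb Ee^{V_j+1}\le2e^{5\Lambda/4}\le e^{2\Lambda}.$$
So $\bar V\le2\Lambda+z$ with probability at least $1-e^{-z}$. On this event, any $s$ coordinates of $n^{-1}\sum_t\xi_t$ have Euclidean norm at most $\sqrt s(2\Lambda+z)/(un)$.

Split $v$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_\circ$. Cauchy–Schwarz on each block completes the proof. □

**Lemma A.3.** Let $(Z_t,\varepsilon_t)$ be adapted, with $\|Z_t\|_\infty\le1$ and $\mathbb E(|\varepsilon_t|\mid\mathcal F_{t-1},Z_t)\le1$. Define $L$ and $\Sigma$ as in Proposition 2.1, with any $\tau\ge4$. With probability at least $1-e^{-z}$,
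$$D(v)\ge\tfrac12\|v\|_\Sigma^2-Cs\sqrt{(z+\log d)/n}\,\|v\|_\circ^2\qquad\text{whenever }\|v\|_1\le\tau/2.$$

*Proof.* Put $H_t=\mathbb 1\{|\varepsilon_t|\le\tau/2\}Z_tZ_t^{\mathrm T}$. The function $\psi_\tau$ is nondecreasing and is the identity on $[-\tau,\tau]$. Hence $D(v)\ge n^{-1}\sum_tv^{\mathrm T}H_tv$ for $\|v\|_1\le\tau/2$. Markov's inequality gives $n^{-1}\sum_t\mathbb E(H_t\mid\mathcal F_{t-1})\succeq\Sigma/2$. By Azuma's inequality and a union bound, with probability at least $1-e^{-z}$ all entries of $n^{-1}\sum_t\{H_t-\mathbb E(H_t\mid\mathcal F_{t-1})\}$ have absolute value at most $C\sqrt{(z+\log d)/n}$. □

## B Proofs of Main Results

In Sections B.1 and B.2 we use the norm $\|v\|_*^2=\|v\|_2^2+\|v\|_\Sigma^2$.

### B.1 Proof of Proposition 2.1

Given $(\mathcal F_{t-1},Z_t)$, the variable $\psi_\tau(\varepsilon_t)$ has mean at most $\tau^{-\delta}$ in absolute value and second moment at most $\tau^{1-\delta}$. By Cauchy–Schwarz,
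$$\Big|\frac1n\sum_t\mathbb E\{\psi_\tau(\varepsilon_t)Z_t^{\mathrm T}v\mid\mathcal F_{t-1}\}\Big|\le\tau^{-\delta}\|v\|_\Sigma.$$
Apply Lemma A.2 to the centered vectors $\psi_\tau(\varepsilon_t)Z_t$, with $\sigma^2=\tau^{1-\delta}$. Here $n\sigma^2=s\Lambda\tau^2$ and $\sigma\sqrt{s\Lambda/n}=\tau^{-\delta}=(s\Lambda/n)^{1/q}$. So condition (a) of Lemma A.1 holds with $G=5(1+z/\Lambda)\tau^{-\delta}$, with probability at least $1-e^{-z}$.

On $\Omega$ we have $\frac12\|v\|_\Sigma^2\ge\frac\phi4(\|v\|_*^2-\|v\|_\circ^2/100)$. Lemma A.3 and the sample size condition then give (b), with $\phi/4$ in place of $\phi$ and $R=\tau/2$. The requirement on $R$ reads $n>10^4s^{3/2}(\Lambda+z)/\phi$, which also holds. Lemma A.1 finishes the proof. □

### B.2 Proof of Proposition 2.2

Let $\pi=\mathbb P(I=1)$. Then $\pi\ge\Sigma_{11}\ge\phi$ and $\Sigma=\Gamma+\pi\bar x\bar x^{\mathrm T}$. Put $\zeta_i=(\varepsilon_{2i}-\varepsilon_{2i-1})/2$. Replacing $W_i$ by $Z_i^{\mathrm T}\beta+\zeta_i$ changes $L_1$ and $L_2$ only by constants, so we make this replacement. The variable $\zeta_i$ is independent of $Z_i$, and
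$$\mathbb E|\zeta_i|\le1,\qquad\mathbb EZ_i=0,\qquad\mathbb EZ_iZ_i^{\mathrm T}=\pi\Gamma/2.$$
The sample size condition makes $s\sqrt{\iota/n}$ and $\sqrt s\,\iota(\rho+\omega)$ smaller than any prescribed constant. It also gives $\tau'\ge2b\sqrt s\ge2|X_t^{\mathrm T}\beta|$.

*Step 1: the scalar.* The variable $\psi_{\tau'}(Y_t)-X_t^{\mathrm T}\beta$ equals $\varepsilon_t$ clipped to an interval that contains $[-\tau'/2,\tau'/2]$ and lies in $[-2\tau',2\tau']$. After multiplication by $I_t$, its mean is at most $2\omega$ in absolute value, and its second moment is at most $4(\tau')^{1-\delta}$. Lemma A.2 with $d=s=\Lambda=1$ and $\tau=2\tau'$ gives, with probability at least $1-e^{-z}$,
$$|\bar Y-\bar X^{\mathrm T}\beta|\le18(1+z)\omega.\tag{B.1}$$
On this event the grid contains a point $y^*$ within $1/n$ of $\bar X^{\mathrm T}\beta$.

*Step 2: the candidates.* By Hoeffding's inequality, $\|\bar X-\pi\bar x\|_\infty\le C\sqrt{\iota/n}$ with probability at least $1-e^{-\iota}$. Consequently,
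$$|\bar X^{\mathrm T}v|\le\|v\|_\Sigma+\|v\|_\circ,\qquad(\bar X^{\mathrm T}v)^2\ge\tfrac12\pi^2(\bar x^{\mathrm T}v)^2-C(s\iota/n)\|v\|_\circ^2.$$
Combine this with Lemma A.3 for $L_1$ at level $\iota$. For every $y$ and $\|v\|_1\le2$, the loss $L^y$ satisfies
$$D(v)\ge\tfrac\pi4\|v\|_\Sigma^2-Cs\sqrt{\iota/n}\,\|v\|_\circ^2\ge\tfrac{\phi^2}8(\|v\|_*^2-\|v\|_\circ^2/50).$$
The vectors $\psi_4(\zeta_i)Z_i$ have mean zero. By Lemma A.2 with $\sigma=\tau=4$, condition (a) holds for all $L^y$ at once, with $G=16(1+z)\rho+|y-\bar X^{\mathrm T}\beta|$. Since $G\le C\iota(\rho+\omega)$, Lemma A.1 applies with $R=2$. Writing $\Delta^y=\theta^y-\beta$, we obtain
$$\|\Delta^y\|_*+\|\Delta^y\|_\circ\le C\{(1+z)\rho+|y-\bar X^{\mathrm T}\beta|\},\qquad\|\Delta^y\|_1\le2.\tag{B.2}$$

*Step 3: validation.* Condition on the first $2n$ observations, which determine all candidates. Put $Q_y=\frac\pi2\|\Delta^y\|_\Gamma^2$. For a fresh pair, $\ell_4(\zeta-Z^{\mathrm T}\Delta^y)-\ell_4(\zeta)$ is the sum of the centered term $-\psi_4(\zeta)Z^{\mathrm T}\Delta^y$ and a remainder. The remainder lies between $\frac12(Z^{\mathrm T}\Delta^y)^2\mathbb 1\{|\zeta|\le2\}$ and $\frac12(Z^{\mathrm T}\Delta^y)^2$.

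The difference therefore has mean in $[Q_y/4,Q_y/2]$. It is bounded by $8$ and has second moment at most $16Q_y$. There are at most $n\le e^\iota$ candidates. By Bernstein's inequality, with probability at least $1-e^{-\iota}$,
$$Q_y/8-C\iota/n\le L_2(\theta^y)-L_2(\beta)\le Q_y+C\iota/n\quad\text{for all }y.$$
By (B.2), $Q_{y^*}\le C\iota^2\rho^2$. So $y^*$ is valid if $C_1$ is large, and every valid $y$ has $Q_y\le C\iota^2\rho^2$. This is the second claim.

The selected $y$ is at least as close to $\bar Y$ as $y^*$ is. By (B.1), it satisfies $|y-\bar X^{\mathrm T}\beta|\le C(1+z)\omega$, and (B.2) gives the first claim. We used five events, each with failure probability at most $e^{-z}$. □

### B.3 Proof of Proposition 3.1

Every gap is at most $2b\sqrt s$, so epochs $0$ and $1$ cost $O(\sqrt s\,n_0)$. We consider only epochs $k\ge2$ that begin by time $T$. These satisfy $n_k\le2T$.

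*Step 1: screening.* In epoch $0$, each arm has design matrix $\mathbb E(XX^{\mathrm T})/K\succeq\phi\,\mathrm I_d$. By Proposition 2.1 with $z=\Lambda=\iota$, with probability at least $1-2Ke^{-\iota}$,
$$\max_a\|\theta_{1,a}-\beta_a\|_1\le C\sqrt s\,(s\iota/n_0)^{1/q}\le h/4.$$
On this *pilot event*, $\mathcal D(x)$ contains every optimal arm and contains only arms with $g(x,a)\le h$. Thus $\mathcal D(X)\subseteq K_{\rm opt}$ almost surely, and $\mathcal D(x)=\{a\}$ on $U_a$. Whatever the later estimates are, it follows that
$$\mathbb E_X\{p_k(a\mid X)XX^{\mathrm T}\}\succeq\phi\,\mathrm I_d\qquad(a\in K_{\rm opt},\ k\ge1).$$
Here $\mathbb E_X$ averages over a fresh context.

*Step 2: estimation.* Let $\Delta_{k,a}=\theta_{k,a}-\beta_a$. Put $o_{k,a}=0$ under (C). Under (I), put $o_{k,a}=\bar x^{\mathrm T}\Delta_{k,a}$, where $\bar x$ is the mean context given that $p_{k-1}$ plays $a$. Define
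$$Q_k(x)=\sum_{a\in K_{\rm opt}}p_{k-1}(a\mid x)(x^{\mathrm T}\Delta_{k,a}-o_{k,a})^2.$$
Let $\Xi_k$ be the smallest number at least one such that, for all $a\in K_{\rm opt}$,
$$\|\Delta_{k,a}\|_1\le\Xi_k\sqrt s\,r_k,\qquad|o_{k,a}|\le\Xi_kr_k,\qquad\mathbb E_XQ_k(X)\le\Xi_k^2v_k^2.$$
Apply Proposition 2.1 or 2.2 conditionally on the epochs before $k-1$. Under (I), also use $\Gamma\preceq\Sigma$ and $|\bar x^{\mathrm T}\Delta|\le\|\Delta\|_\Sigma/\sqrt\phi$. Given the pilot event, we get
$$\mathbb P\{\Xi_k>C(1+z)\}\le5Ke^{-z}\qquad(0\le z\le\iota).$$
Let $\mathcal G$ be the intersection of the pilot event with the events $\{\Xi_k\le C(1+\iota)\}$. Its complement has probability at most $5KTe^{-\iota}$ and contributes $O(1)$ to the expected regret. Each $\Xi_k\mathbb 1_{\mathcal G}$ has an exponential tail. With $F_k=\exp\sqrt{8\Xi_k}$, this gives
$$\mathbb E(\Xi_k^{1+\alpha};\mathcal G)+\mathbb E(F_k\Xi_k^2;\mathcal G)\le C.\tag{B.3}$$

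*Step 3: a recursion at each context.* Work on $\mathcal G$, fix $x$, and drop $x$ from the notation. For $k\ge1$ put
$$M_k=\max_{a\in\mathcal D}\{|x^{\mathrm T}\Delta_{k,a}|-g(a)/4\}.$$
Then $M_k\ge0$ and $M_1\le h/4$. Comparing $a\in\mathcal D$ with $\hat a$, and then with an optimal arm, gives
$$\hat g_k(a)\le\tfrac54g(a)+2M_k,\qquad g(a)\le\tfrac43\{\hat g_k(a)+2M_k\}.\tag{B.4}$$

Fix $k\ge2$ and $a\in\mathcal D$, and write $\hat g=\hat g_{k-1}(a)$ and $\eta=\eta_{k-1}$. If $\hat g\ge8\Xi_k\sqrt s\,r_k$, then $|x^{\mathrm T}\Delta_{k,a}|\le\hat g/8$. Otherwise (2.1) gives $1/p_{k-1}(a)\le F_k(K+\hat g/\eta)$, and so
$$|x^{\mathrm T}\Delta_{k,a}-o_{k,a}|\le\sqrt{\frac{Q_k}{p_{k-1}(a)}}\le\frac{K\eta+\hat g}8+\frac{2F_kQ_k}\eta.$$
In both cases, the first inequality of (B.4) and $\eta_k\le\eta\le3r_k$ yield
$$M_k\le\tfrac14M_{k-1}+C\Xi_kr_k+2F_kQ_k/\eta_k.$$
Iterating gives $M_k(x)\le O_k+N_k(x)$, where
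$$O_k=C\sum_{j=2}^k4^{j-k}\Xi_jr_j,\qquad N_k(x)=4^{-k}h+2\sum_{j=2}^k4^{j-k}\frac{F_jQ_j(x)}{\eta_j}.$$
For $j\le k$ we have $r_j\le2^{(k-j)/2}r_k$, $v_j\le2^{(k-j)/2}v_k$ and $\eta_j\ge\eta_k$. By (B.3) and Minkowski's inequality,
$$\mathbb E(O_k^{1+\alpha};\mathcal G)\lesssim r_k^{1+\alpha},\qquad\mathbb E(\mathbb E_XN_k;\mathcal G)\lesssim4^{-k}+v_k^2/\eta_k.\tag{B.5}$$

*Step 4: regret in one round.* Split $\mathrm{Reg}_k=\mathbb E_X\sum_ap_k(a\mid X)g(X,a)$ into two parts.

If $0<g(a)\le4\hat g_k(a)$, then $a\ne\hat a$. With $u=4\sqrt s\,r_k$, formula (2.1) gives $p_k(a)g(a)\le4\eta_ke^{-\sqrt{g(a)/u}}$. By the margin condition,
$$\mathbb E_X\big(e^{-\sqrt{g(a)/u}};\,g(a)>0\big)=\int_0^\infty e^{-y}\,\mathbb P\{0<g(a)\le uy^2\}\,dy\lesssim u^\alpha.$$
These terms contribute $O(\eta_k(\sqrt s\,r_k)^\alpha)$.

If $g(a)>4\hat g_k(a)$, we have two bounds. The inequality $g(a)\le\hat g_k(a)+2\Xi_k\sqrt s\,r_k$ gives $g(a)\le3\Xi_k\sqrt s\,r_k$. The second inequality of (B.4) gives $g(a)\le4M_k\le8\max(O_k,N_k)$. For any $u'$ not depending on $X$, gaps of size at most $u'$ contribute at most $KC_0(u')^{1+\alpha}$. Using (B.3) and (B.5), we conclude that
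$$\mathbb E(\mathrm{Reg}_k;\mathcal G)\lesssim\eta_k(\sqrt s\,r_k)^\alpha+\min\Big\{(\sqrt s\,r_k)^{1+\alpha},\ r_k^{1+\alpha}+\frac{v_k^2}{\eta_k}+4^{-k}\Big\}.\tag{B.6}$$

*Step 5: summation.* Note that $v_k\le\eta_k\le2r_k$, that $\sum_kn_k4^{-k}\lesssim n_0$, and that $\sum_kn_k^{1-u}\lesssim S_u$ for fixed $u>0$.

With $\alpha=0$, the right side of (B.6) is $O(r_k+4^{-k})$. This proves (i). For general $\alpha$ it is $O((\sqrt s\,r_k)^{1+\alpha})$. This proves (ii).

For (iii), use $r_k\le1$, $\alpha\le q$ and
$$s^{\alpha/2}v_kr_k^\alpha\le r_k^{1+\alpha}+s^qv_k^2/r_k.$$
Then the right side of (B.6) is $O(r_k^{1+\alpha}+s^qv_k^2/r_k+4^{-k})$. Put $\rho=\sqrt{m/n_k}$ and $\omega=n_k^{-1/q}$. We have $v_k^2/r_k\le\iota^2\rho^2/\omega$. Treating $\rho\le\omega$ and $\rho>\omega$ separately gives $r_k^{1+\alpha}\lesssim\omega^{1+\alpha}+\rho^2/\omega$. Hence
$$\mathbb E(\mathrm{Reg}_k;\mathcal G)\lesssim n_k^{-\kappa}+s^qm\iota^2n_k^{1/q-1}+4^{-k}.$$
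Multiplying by $n_k$ and summing proves (iii). □

### B.4 Proof of Theorem 3.1

The upper bounds follow from Proposition 3.1. Indeed, $\kappa<1$; we have $(1+\alpha)/2>\kappa$ if $\delta<1$; and we have $1/q<1-\kappa$ if $\alpha<q-2=1/\delta-1$. Each term omitted from the table therefore carries a strictly smaller power of $T$, and is absorbed when $T\ge C(s\log d)^A$. It remains to prove the lower bounds.

*Step 1: a common design.* Use two arms. The first has $\beta_1=0$ and no noise. The second has $\beta_2=(2,\theta)$, with $\|\theta\|_0\le s-1$ and $\|\theta\|_1\le1/2$. Write $X=(V,\xi)$ with $\xi\in\{\pm1\}^{d-1}$. For some $w\le1/2$, each round has one of two types.

- With probability $1-w$ it is *regular*. Then $V$ is uniform on $\{\pm\frac12,\pm1\}$ and independent of $\xi$, and $\mathbb E\xi\xi^{\mathrm T}=\mathrm I_{d-1}$.
- With probability $w$ it is *decisive*, and $V=0$.

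On regular rounds the sign of $V$ determines the best arm, with gap at least $1/2$. Each sign has probability at least $1/4$. Since $\|\mathbb E\xi\|_2\le1$ on regular rounds, conditionally on either sign we have
$$\mathbb E(v_0V+v^{\mathrm T}\xi)^2\ge\tfrac58v_0^2-\tfrac32|v_0|\|v\|_2+\|v\|_2^2\ge\tfrac1{26}(v_0^2+\|v\|_2^2).$$
So Assumptions 2.1 and 2.3 hold. In every round we reveal the second arm's reward minus $2V$, which can only help the learner. The learner's information is then an i.i.d. sample.

In Steps 4 and 5, decisive rounds have $\xi=\mathbf 1$. There are two priors, under which $\theta^{\mathrm T}\mathbf 1=g_0$ and $\theta^{\mathrm T}\mathbf 1=-g_0$ respectively, and we set $w=g_0^\alpha/2$. Assumption 2.4 holds because
$$w\mathbb 1\{y\ge g_0\}+\mathbb 1\{y\ge1/2\}\le(1+2^\alpha)y^\alpha.$$
Let $\mathbb P_\pm$ be the two mixture laws of the sample. Each action in a decisive round is a test between them. Therefore
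$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac12\quad\Longrightarrow\quad\mathfrak R_T\ge Tg_0^{1+\alpha}/8.\tag{B.7}$$

*Step 2: noise for model (C).* Let $u=(cm/T)^{1/q}$ with $c$ small. For $0\le l\le\lceil\log_2\sqrt s\rceil$, put
$$\tau_l=(8\cdot4^lu)^{-1/\delta},\qquad\pi_l=2^lu/\tau_l=8^{1/\delta}2^{l(2q-1)}u^q.$$
For $T\ge Cs^qm$ we have $\sum_l\pi_l\le Cs^qu^q<1$ and $\sqrt s\,u\le1/2$.

For $|y|\le\sqrt s\,u$, set $f_l(y)=y/(2^lu)$ if $l$ is the smallest index with $|y|\le2^lu$, and $f_l(y)=0$ otherwise. Let $P_y$ put mass $\pi_l\{1\pm f_l(y)\}/2$ at $\pm\tau_l$ and the remaining mass at zero. This law has mean $y$, and its $(1+\delta)$-th absolute moment is $\sum_l2^{-l}/8\le1/4$. By Minkowski's inequality, drawing the revealed response from $P_{\theta^{\mathrm T}\xi}$ satisfies (C). Moreover,
$$\int\frac{dP_y\,dP_{y'}}{dP_0}=1+\sum_l\pi_lf_l(y)f_l(y').\tag{B.8}$$
If $\xi$ is uniform and $\|\theta\|_2=u$, Hoeffding's inequality gives
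$$\sum_l\pi_l\,\mathbb Ef_l(\theta^{\mathrm T}\xi)^2\le\pi_0+2\sum_{l\ge1}\pi_le^{-4^{l-1}/2}\le Cu^q.\tag{B.9}$$

For Steps 3 and 4, take $k=s-1$ disjoint blocks of $M=\lfloor(d-1)/k\rfloor$ coordinates. Then $k\log(eM)$ is of order $m$. The vector $\theta$ has one entry of magnitude $u/\sqrt k$ in each block, at independent uniform positions.

*Step 3: no margin condition.* Let $w=1/2$, let $\xi$ be uniform in all rounds, and give the nonzero entries of $\theta$ independent uniform signs. We reduce regret to estimating a direction, as in He, Zhang and Zhang (2022) and Wen, Li and Zheng (2026). By (B.8), (B.9) and $\mathrm{KL}\le\chi^2$, the mutual information between $\theta$ and the sample satisfies $\mathcal I\le CTu^q=Ccm$.

Fix a round and the past. Let $f(\xi)\in[-1,1]$ be the probability of playing arm 2 at $(0,\xi)$ minus that of playing arm 1. Put $\nu=\mathbb E_\xi\{f(\xi)\xi\}$. Bessel's inequality gives $\|\nu\|_2\le1$. Since $\mathbb E_\xi(\theta^{\mathrm T}\xi)^4\le3u^4$, Hölder's inequality gives $\mathbb E_\xi|\theta^{\mathrm T}\xi|\ge u/\sqrt3$. The expected regret in this round is therefore at least
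$$\tfrac14\big(u/\sqrt3-\mathbb E\nu^{\mathrm T}\theta\big).\tag{B.10}$$

Put $\lambda=\log(eM)/8$, so that $\lambda e^{2\lambda}\le M/4$. For a fixed $\nu$ and a block $\mathcal B$, write $r^2=k\|\nu_{\mathcal B}\|_2^2$. Using $\cosh x\le1+x^2e^{|x|}/2$ and $r\le2+r^2/8$, we get
$$\frac1M\sum_{j\in\mathcal B}\cosh(\lambda\sqrt k\,\nu_j)\le1+\frac{\lambda^2r^2e^{\lambda r}}{2M}\le1+\frac{\lambda r^2}8e^{\lambda r^2/8}\le e^{\lambda r^2/4}.$$
Multiplying over blocks shows that $\mathbb E_\theta\exp(\lambda k\,\nu^{\mathrm T}\theta/u)\le e^{\lambda k/4}$ for every fixed $\nu$ in the unit ball. The Donsker–Varadhan inequality then gives, for small $c$,
$$\mathbb E\nu^{\mathrm T}\theta\le u\Big(\frac14+\frac{\mathcal I}{\lambda k}\Big)\le\frac u2.$$
By (B.10), $\mathfrak R_T\gtrsim Tu$. This proves row 1.

Under (I), use $N(0,1)$ noise and $u=\sqrt{cm/T}$. Then $\mathcal I\le Tu^2/2$, and the same argument gives $\mathfrak R_T\gtrsim\sqrt{mT}$.

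*Step 4: row 3.* We use the second moment method of Ingster, Tsybakov and Verzelen (2010). The decisive context is a dense linear functional of $\theta$, which is hard to estimate as in Cai and Guo (2017).

Let $\xi$ be uniform on regular rounds. Give all nonzero entries of $\theta$ the sign $+$ under one prior and $-$ under the other, so that $g_0=\sqrt k\,u$. Let $\mathbb P_0$ be the law of the sample for $\theta=0$. Two independent draws $\theta,\theta'$ from the same prior share $J\sim\mathrm{Bin}(k,1/M)$ positions.

The function $f_l(\theta^{\mathrm T}\xi)$ is odd and permutation invariant in $k$ signs. Its Fourier–Walsh expansion thus has no constant term, and its coefficients are equal within each degree. In degree $i\ge1$, the fraction of monomials that use only shared positions is $\binom Ji/\binom ki\le J/k$. Hence
$$\mathbb E_\xi\{f_l(\theta^{\mathrm T}\xi)f_l(\theta'^{\mathrm T}\xi)\}\le\frac Jk\,\mathbb E_\xi f_l(\theta^{\mathrm T}\xi)^2.$$
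With (B.8) and (B.9), this gives
$$1+\chi^2(\mathbb P_\pm\|\mathbb P_0)\le\exp(CTws^qu^q)\;\mathbb E\exp(CTu^qJ/k).\tag{B.11}$$

The first exponent is at most $Cs^{q+\alpha/2}m(m/T)^{\alpha/q}$. Since $\alpha>0$, it is below $1/100$ for $T\ge C(s\log d)^A$.

Choose $c$ so that $CTu^q/k\le\epsilon\log(eM)$ with $\epsilon=1/100$. The condition $d\ge s^3$ gives $k\le\sqrt M$, and convexity gives $(eM)^\epsilon-1\le2\epsilon\sqrt{eM}$. The second factor in (B.11) is therefore at most
$$\exp\big[k\{(eM)^\epsilon-1\}/M\big]\le e^{4\epsilon}.$$
So $\chi^2(\mathbb P_\pm\|\mathbb P_0)\le1/4$ and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Now (B.7) proves row 3 under (C).

Under (I) with $\delta=1$, use $N(0,1)$ noise. The left side of (B.8) becomes $e^{yy'}\le1+yy'+y^2y'^2$. Its mean is at most $1+u^2J/k+3u^4$ on regular rounds, and it is at most $1+2su^2$ on decisive rounds. So (B.11) holds with an extra factor $e^{3Tu^4}=e^{3c^2m^2/T}$. This factor is at most $e^{1/100}$ in our range of $T$, and the conclusion is unchanged.

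*Step 5: heavy tails under (I).* We use two-point noise in the manner of Bubeck, Cesa-Bianchi and Lugosi (2013), together with a hidden intercept.

Fix an integer $j\ge1$ with $j^2\le s-1$. On regular rounds, let the first $j^2$ coordinates of $\xi$ be uniform among sign vectors with sum $j$. Let the other coordinates be independent uniform signs. The square of that sum equals the number of its terms. By exchangeability, all mixed second moments vanish, so $\mathbb E\xi\xi^{\mathrm T}=\mathrm I_{d-1}$.

Now put $u=(8T)^{-1/q}/4$. Let $\theta$ equal $\pm u/j$ on these $j^2$ coordinates and zero elsewhere. Then $\theta^{\mathrm T}\xi=\pm u$ on regular rounds, and $g_0=\|\theta\|_1=ju\le1/2$. With the same choice of sign, let the noise be
$$\pm u(8TB_t-1)+G_t,\qquad B_t\sim\mathrm{Bernoulli}(1/(8T)),\quad G_t\sim N(0,1/4),$$
where all variables are independent. Each of the two summands is centered and has $L^{1+\delta}$ norm at most $1/2$. Thus (I) holds.

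With probability at least $7/8$, all $B_t$ vanish. Given this event, the revealed response is $N(0,1/4)$ on regular rounds and $N(\pm(j-1)u,1/4)$ on decisive rounds. Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac18+2(j-1)u\sqrt{Tw}.$$

Taking $j=1$ in (B.7) gives $\mathfrak R_T\gtrsim T^{1-\kappa}$ for every $\alpha$. This proves row 4 and the lower bound in the remaining case. Together with Step 3, it also proves row 2.

For row 5, take $j=\lfloor\sqrt{s-1}\rfloor$. Then
$$(j-1)^2u^2Tw\le Tg_0^{2+\alpha}\le s^{1+\alpha/2}\,T^{1-(2+\alpha)/q}.$$
Since $\alpha>q-2$, this is below $1/64$ for $T\ge C(s\log d)^A$. Hence (B.7) gives $\mathfrak R_T\gtrsim s^{(1+\alpha)/2}T^{1-\kappa}$. □

## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research* **68** 276–294.

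Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* **46**.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* **59**.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D. J., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* **3**.

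He, J., Zhang, J. and Zhang, R. (2022). A reduction from linear contextual bandit lower bounds to estimation lower bounds. *ICML*.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**.

Kang, M. and Kim, G.-S. (2023). Heavy-tailed linear bandit with Huber regression. *UAI*, PMLR **216** 1027–1036.

Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, K., Yang, Y. and Narisetty, N. N. (2021). Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. *arXiv:2109.11612*.

Liu, J. and Song, Y. (2025). Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. *arXiv:2505.17400*.

Pensia, A., Jog, V. and Loh, P.-L. (2025). Robust regression with covariate filtering: Heavy tails and adversarial contamination. *J. Amer. Statist. Assoc.*

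Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* **47**.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115**.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. *arXiv:2611.27983*.

Vu, T. (2025). High-dimensional sparse linear contextual bandits with heavy-tailed rewards. Manuscript, November 2025.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statistica Sinica* **31**.

Wen, S., Li, Y. and Zheng, Z. (2026). GRAB: Risk-aware online decision making with high-dimensional covariates. *arXiv:2612.19912*.

Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. *arXiv:2601.05669*.
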